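# A short proof of the averaged gradient formula in extremum seeking

Claude

*Autonomous unpublished manuscript*

*Differentiating with respect to the dither amplitude*

**Abstract.** We give a short proof of the theorem of Wildhagen, Michalowsky, Feiling and Ebenbauer that a scalar extremum seeking system with symmetric dithers moves, over one period $T$, along a weighted averaged gradient of the objective. We scale one dither by a parameter and differentiate. One integration by parts then gives an exact formula for the displacement, and the known formula results from setting the parameter to zero in the integrand. For $\mathcal C^1$ data and dithers bounded independently of $T$, this proves the stated remainder $\mathcal O(T^2)$, and improves it to $o(T^2)$ for the unsampled dither. For dithers of amplitude $\sqrt{2\pi/T}$, the remainder $\mathcal O(T^2)$ fails in general. We show that it holds for the usual unsampled sine and cosine when the data are $\mathcal C^3$.

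## 1 Introduction

Extremum seeking (ES) steers a variable towards a minimizer of a function $F$ using only measured values of $F$. Periodic dither signals make the variable oscillate, and the net displacement per period carries information about the gradient. The sequence of these displacements is called the *learning dynamics* (LD).

Stability of ES was established by averaging in [2, 3] and by Lie bracket approximations in [4, 5]. For the classical scheme, the averaged vector field is the gradient of a smoothed objective; see [6] for a recent treatment. These results describe the LD through a limiting system.

Michalowsky and Ebenbauer [7] studied the displacement over a single period instead, and found a weighted averaged gradient for a particular system with needle-shaped dithers. Wildhagen, Michalowsky, Feiling and Ebenbauer [1, Theorem 1] extended this to general vector fields and symmetric dithers. Their proof cuts one dither into $2N$ needles and inserts them one at a time by induction. An auxiliary lemma compares the variational equations along the intermediate trajectories, two families of remainders are summed, and a Riemann sum is passed to the limit. We know of no other proof.

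The main contribution of this paper is a proof without needles, induction or Taylor remainders. We multiply the second dither by $\lambda\in[0,1]$ and compute the derivative of the final state with respect to $\lambda$. At every $\lambda$ this derivative is a weighted average of $F'$, and at $\lambda=0$ it is the formula of [1]. The argument has three further consequences.

First, it gives an exact formula for the LD, valid for any period for which the scaled trajectories stay in a compact interval. Second, for bounded unsampled dithers it gives a remainder $o(T^2)$. This matters because the averaged gradient term is then itself $\mathcal O(T^2)$. Third, it shows what happens when the dither amplitude grows with the frequency.

The ingredients are classical. The reflection symmetry of the nominal trajectory and the pairing of the two half-periods are taken from [1, 7]. Differentiation of a flow with respect to a parameter is standard [8, Chapter 2], and passing to the primitive of an input is the idea of Goh's transformation [9]. The closest relative of our exact formula is the integral representation of the commutator of two flows [10, 11]. No result of these works is assumed.

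Section 2 fixes notation and records one identity for scalar equations. Section 3 states the results, Section 4 treats growing amplitudes, and Section 5 summarizes. The proof of the main theorem is in Appendix 6.1.

## 2 Preliminaries and Methods

### 2.1 Notation

Inputs are bounded and piecewise continuous on $[0,T]$. Solutions are absolutely continuous, and differential identities hold almost everywhere. We write $\|v\|=\int_0^T|v(t)|\,dt$. Integrals are oriented, so that $\int_p^q=-\int_q^p$. For $f\in\mathcal C^1$ we put
$$f[p,q]=\int_0^1 f'(p+s(q-p))\,ds .$$
This function is continuous, $f[p,p]=f'(p)$, and $f(q)-f(p)=f[p,q](q-p)$.

### 2.2 The Difference of Two Solutions

Let $f_1,f_2\in\mathcal C^1(\mathbb R)$ and consider
$$\dot y=f_1(y)u_1+f_2(y)v,\qquad y(0)=x_0. \tag{1}$$
Let $y,\tilde y$ be the solutions for the second inputs $v,\tilde v$. Subtracting the two equations gives
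$$\tfrac{d}{dt}(\tilde y-y)=a\,(\tilde y-y)+f_2(\tilde y)(\tilde v-v),\qquad a=u_1f_1[y,\tilde y]+v f_2[y,\tilde y].$$
This equation is linear in $\tilde y-y$, so
$$\tilde y(t)-y(t)=\int_0^t e^{\int_s^t a}\,f_2(\tilde y(s))\,(\tilde v(s)-v(s))\,ds. \tag{2}$$
Let $L$ bound $|f_1|,|f_2|,|f_1'|,|f_2'|$ on a compact interval $I$. As long as both solutions stay in $I$, (2) yields
$$|\tilde y(t)-y(t)|\le L\,e^{L(\|u_1\|+\|v\|)}\,\|\tilde v-v\|. \tag{3}$$

## 3 Main Results

### 3.1 Scalar Extremum Seeking

Let $F,g_1,g_2\in\mathcal C^1(\mathbb R)$. The ES system is
$$\dot x=g_1(F(x))u_1(t)+g_2(F(x))u_2(t),\qquad x(0)=x_0, \tag{4}$$
with dithers of period $T=2\pi/\omega$. It is (1) with $f_j=g_j\circ F$ and $v=u_2$. Put
$$g_0=g_1'g_2-g_2'g_1,\qquad b=f_1'f_2-f_2'f_1=F'\cdot(g_0\circ F).$$
The assumptions on the dithers are those of [1]:

- *A1:* $u_1$ and $u_2$ are bounded and piecewise continuous.
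- *A2:* $u_1(T-t)=-u_1(t)$ for $t\in[0,T]$.
- *A3:* $u_2(\frac T2+t)=-u_2(t)$ for $t\in[0,\frac T2]$.

For a positive integer $N$ and $\epsilon=\frac T{2N}$, the sampled dither is
$$\bar u_2(t)=u_2(i\epsilon),\qquad t\in[(i-1)\epsilon,i\epsilon),\quad i=1,\dots,2N.$$
It satisfies the identity in *A3* on $[0,\frac T2)$. Let $\bar x_N$ be the solution of (4) with $\bar u_2$ in place of $u_2$.

The nominal solution $x^*$ solves (4) with $u_2\equiv0$. Its state-transition matrix is
$$\Phi(t,s)=\exp\int_s^t u_1(\tau)f_1'(x^*(\tau))\,d\tau,$$
and the weighted gradient along it is
$$K(\tau)=F'(x^*(\tau))\,\Phi(0,\tau)\,u_1(\tau)\,g_0(F(x^*(\tau))).$$

The following is [1, Theorem 1], with existence of the solutions and a finer remainder added.

**Theorem 1.** Fix $F,g_1,g_2\in\mathcal C^1$, $x_0$ and $M$. Suppose that *A1–A3* hold with $|u_1|,|u_2|\le M$. For all sufficiently small $T$, the solutions $x^*$, $x$ and $\bar x_N$ exist on $[0,T]$, and
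$$\bar x_N(T)=x_0+\epsilon\sum_{i=1}^N u_2(i\epsilon)\int_{i\epsilon}^{\frac T2-i\epsilon}K(\tau)\,d\tau+\mathcal O(T^2), \tag{5}$$
$$\lim_{N\to\infty}\bar x_N(T)=x(T)=x_0+\int_0^{\frac T2}u_2(t)\int_t^{\frac T2-t}K(\tau)\,d\tau\,dt+\mathcal O(T^2). \tag{6}$$
More precisely, as $T\to0$ the remainder is $o(T^2)$ in (6) and $o(T^2)+\mathcal O(T^2/N)$ in (5). All estimates are uniform in $N$ and in the dithers.

**Remark 1.** The Landau symbols refer to $T\to0$, as in [1]. The bound in *A1* is taken independent of $T$, which the remainder count in [1] also requires. Section 4 shows that (5) and (6) can both fail otherwise.

To state the exact formula behind Theorem 1, let $w$ be either $u_2$ or $\bar u_2$, and put $W(t)=\int_0^t w$. For $\lambda\in[0,1]$, let $y_\lambda$ solve (1) with $v=\lambda w$. Thus $y_0=x^*$, and $y_1$ is $x$ or $\bar x_N$. Define
$$A_\lambda=u_1f_1'(y_\lambda)+\lambda wf_2'(y_\lambda),\qquad \Phi_\lambda(t,s)=e^{\int_s^tA_\lambda},\qquad k_\lambda(t)=\Phi_\lambda(T,t)\,b(y_\lambda(t)).$$
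The averaged gradient term and its remainder are
$$D(w)=\int_0^{\frac T2}w(t)\int_t^{\frac T2-t}K(\tau)\,d\tau\,dt,\qquad R(w)=y_1(T)-x_0-D(w).$$

**Theorem 2.** Let $T>0$ be arbitrary and let *A1–A3* hold. Suppose that all $y_\lambda$, $\lambda\in[0,1]$, exist on $[0,T]$ and stay in a compact interval $I$. Then
$$y_1(T)=x_0+\int_0^1\!\!\int_0^T W(t)\,u_1(t)\,k_\lambda(t)\,dt\,d\lambda. \tag{7}$$
If $\mu$ is a common nondecreasing modulus of continuity of $f_1'$ and $b$ on $I$, then
$$|R(w)|\le C\,\|u_1\|\,\|w\|\,\big(\|w\|+\mu(C\|w\|)\big). \tag{8}$$
Here $C$ depends only on $F,g_1,g_2,I$ and an upper bound for $\|u_1\|+\|w\|$. For fixed $T$ and $u_1$ such that $x^*$ exists on $[0,T]$, the hypothesis on $y_\lambda$ holds, with one interval $I$, for all sufficiently small $\|w\|$.

Since $k_\lambda$ contains the factor $F'(y_\lambda)$, formula (7) says that the displacement is exactly a weighted average of the gradient. The weights may have either sign.

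**Remark 2.** If $F',g_1',g_2'$ are locally Lipschitz, (8) gives $R(w)=\mathcal O(\|u_1\|\|w\|^2)$. In the setting of Theorem 1 this is $\mathcal O(T^3)$. For fixed $T$ and $u_1$, and two needles of length $\epsilon$ and fixed height, it is $\mathcal O(\epsilon^2)$. The sampling error (12) below is then also $\mathcal O(\epsilon^2)$, which recovers [1, Remark 5] under this regularity.

### 3.2 Multidimensional Extremum Seeking with Sequential Dither

Now let $F\in\mathcal C^1(\mathbb R^n)$. For $i=1,\dots,n$, apply the dithers in the $i$-th coordinate direction $\mathbf e_i$ during the $i$-th period:
$$\dot{\mathbf x}=\big(g_1(F(\mathbf x))u_1+g_2(F(\mathbf x))u_2\big)\mathbf e_i\quad\text{on }[(i-1)T,iT),\qquad \mathbf x(0)=\mathbf x_0.$$
Let $D_i$ be the number $D(u_2)$ for the scalar objective $s\mapsto F(\mathbf x_0+s\mathbf e_i)$ with initial value $s=0$.

**Corollary 1.** With $g_1,g_2$ and the dithers as in Theorem 1, and $1\le\ell\le n$,
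$$\mathbf x(\ell T)=\mathbf x_0+\sum_{i=1}^{\ell}D_i\,\mathbf e_i+o(T^2)\qquad(T\to0).$$

*Proof.* For small $T$, the state stays within $\mathcal O(T)$ of $\mathbf x_0$ on $[0,nT]$. During the $i$-th period only the $i$-th coordinate moves, so (7) gives its increment. Likewise, (10) and (11) below give $D_i$ as an integral against $Wu_1$. In both integrals the kernel $k_\lambda$ tends uniformly to $\partial_iF(\mathbf x_0)\,g_0(F(\mathbf x_0))$. Since $\int_0^T|Wu_1|\le M^2T^2$, the two differ by $o(T^2)$. ∎

The nominal trajectory returns to $\mathbf x_0$ after each period. Hence the $D_i$ are the entries in [1, Theorem 2], and that theorem follows as well.

## 4 Evaluation for Growing Amplitudes

The simulations in [1] use dithers of amplitude proportional to $\sqrt\omega$. Theorem 2 also covers this scaling.

**Proposition 1.** Let $u_j(t)=\sqrt\omega\,p_j(\omega t)$ satisfy *A1–A3*, with fixed $2\pi$-periodic functions $p_1,p_2$. Then $R(u_2)=o(T)$ as $T\to0$. If $F,g_1,g_2\in\mathcal C^3$, then
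$$R(u_2)=\tfrac12\,(b'f_2-bf_2')(x_0)\int_0^Tu_1W^2\,dt+\mathcal O(T^2). \tag{9}$$
If in addition $p_2$ is even, then $R(u_2)=\mathcal O(T^2)$.

The proof is in Appendix 6.3. In particular, for $\mathcal C^3$ data, (6) holds for the standard dithers $u_1=\sqrt\omega\sin\omega t$ and $u_2=\sqrt\omega\cos\omega t$.

The next examples show that evenness and additional smoothness cannot be dropped, and that (5) does not extend to this scaling. In all three, $g_1(F)=F$, $g_2=-1$ and $u_1=\sqrt\omega\sin\omega t$, so that $b=-F'$.

**Example 1.** Take $F(x)=x^2/2$ and $u_2=\sqrt\omega(\cos\omega t+\sin\omega t)$. Then $b'f_2-bf_2'=1$ and $W=\omega^{-1/2}(1+\sin\omega t-\cos\omega t)$. By (9), $R(u_2)=\pi\omega^{-3/2}+\mathcal O(T^2)$, which is of order $T^{3/2}$.

**Example 2.** Take the standard dithers, $x_0=0$, and the $\mathcal C^1$ function $F(x)=|x|^{3/2}\operatorname{sign}x$. Then $x^*\equiv0$ and $D(u_2)=0$. From $y_\lambda=\mathcal O(T^{1/2})$ and (1) we get $y_\lambda=-\lambda\omega^{-1/2}\sin\omega t+\mathcal O(T^{5/4})$. Since $\Phi_\lambda\to1$ uniformly, (7) gives
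$$R(u_2)=-(1+o(1))\,\omega^{-5/4}\int_0^{2\pi}|\sin\theta|^{5/2}\,d\theta,$$
which is of order $T^{5/4}$.

**Example 3.** Take the standard dithers, $F(x)=x^2/2$, $x_0\ne0$ and $N=1$. Both $u_1$ and $\bar u_2$ are odd about $\frac T2$ almost everywhere, so the reflection argument in part 2) of Appendix 6.1 gives $\bar x_1(T)=x_0$. The sum in (5), however, equals $\frac T2\sqrt\omega\int_0^{T/2}K=-T(x_0+o(1))$.

## 5 Summary

The averaged gradient in [1] is the derivative of the final state with respect to the amplitude of the second dither, taken at amplitude zero. Computing this derivative at every amplitude gives an exact formula for the LD. For uniformly bounded dithers and $\mathcal C^1$ data, the theorem of [1] follows by continuity. For amplitudes of order $\sqrt\omega$, the same formula gives the remainder $\mathcal O(T^2)$ for $\mathcal C^3$ data and an even, unsampled second dither.

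## 6 Appendix

### 6.1 Proof of Theorem 1

Take $I=[x_0-1,x_0+1]$ and $L$ as in Section 2.2, and let $2LMT<1$. Inside $I$ we have $|\dot y_\lambda|\le2LM$. Hence every $y_\lambda$ exists on $[0,T]$ and satisfies $|y_\lambda-x_0|\le2LMT$.

The proof has four parts. We differentiate $G(\lambda)=y_\lambda(T)$, evaluate at $\lambda=0$, bound the remainder, and treat the sampling.

**1):** Apply (2) with $v=\lambda w$ and $\tilde v=\lambda'w$, and divide by $\lambda'-\lambda$. As $\lambda'\to\lambda$, (3) shows that $y_{\lambda'}\to y_\lambda$ uniformly, so $a\to A_\lambda$ uniformly. Thus
$$G'(\lambda)=\int_0^T\Phi_\lambda(T,t)\,f_2(y_\lambda(t))\,w(t)\,dt,$$
and this is continuous in $\lambda$. By the product rule,
$$\frac d{dt}\Big(\Phi_\lambda(T,t)f_2(y_\lambda)\Big)=\Phi_\lambda(T,t)\Big(f_2'\,(f_1u_1+\lambda wf_2)-(u_1f_1'+\lambda wf_2')\,f_2\Big)=-u_1k_\lambda,$$
where $f_j$ and $f_j'$ are evaluated at $y_\lambda(t)$. We have $W(0)=0$, and $W(T)=0$ by *A3*. Integration by parts therefore gives
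$$G'(\lambda)=\int_0^TW\,u_1\,k_\lambda\,dt. \tag{10}$$

**2):** By *A2*, the function $t\mapsto x^*(T-t)$ solves the same equation as $x^*$. The two agree at $\frac T2$, so they coincide. In particular $G(0)=x_0$.

It follows that $A_0=u_1f_1'(x^*)$ is odd about $\frac T2$, so $\Phi(T-t,t)=1$ for all $t$. Hence
$$\Phi(T,t)=\Phi(0,t)=\Phi(0,T-t).$$
Thus $u_1k_0=K$, and $K$ is odd about $\frac T2$. Using in turn Fubini's theorem, *A3*, and $\int_{T/2-t}^{T/2+t}K=0$, we obtain
$$G'(0)=\int_0^Tw(t)\int_t^TK\,d\tau\,dt=\int_0^{\frac T2}w(t)\int_t^{\frac T2+t}K\,d\tau\,dt=D(w). \tag{11}$$

**3):** By (10) and (11),
$$R(w)=G(1)-G(0)-G'(0)=\int_0^1\!\!\int_0^TW\,u_1\,(k_\lambda-k_0)\,dt\,d\lambda .$$
We have $|y_\lambda-x_0|\le2LMT$ and $|A_\lambda|\le2LM$, and $b$ is continuous. So $k_\lambda(t)\to b(x_0)$ as $T\to0$, uniformly in $t$, $\lambda$, $N$ and the dithers. Since $\int_0^T|Wu_1|\le M^2T^2$, we conclude that $R(w)=o(T^2)$. For $w=u_2$ this is the expansion of $x(T)$ in (6).

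**4):** The function $H(t)=\int_t^{T/2-t}K$ is Lipschitz with constant $2\sup|K|$. Replacing $H(t)$ by $H(i\epsilon)$ on each sampling interval gives
$$\Big|D(\bar u_2)-\epsilon\sum_{i=1}^Nu_2(i\epsilon)H(i\epsilon)\Big|\le\epsilon\,\|\bar u_2\|\sup|K|. \tag{12}$$
As $K=u_1k_0$ is uniformly bounded, the right side is $\mathcal O(T^2/N)$. Together with part 3) for $w=\bar u_2$, this proves (5).

Finally, $\bar u_2\to u_2$ boundedly at every point of continuity of $u_2$ in $[0,T)$. So $\|\bar u_2-u_2\|\to0$, and (3) gives $\bar x_N(T)\to x(T)$. ∎

### 6.2 Proof of Theorem 2

Parts 1) and 2) above use only *A1–A3* and the fact that the $y_\lambda$ stay in a compact interval. Integrating (10) over $\lambda$ gives (7), and the identity for $R(w)$ in part 3) remains valid.

By (3), $|y_\lambda-x^*|\le C\|w\|$. Therefore
$$|b(y_\lambda)-b(x^*)|\le\mu(C\|w\|),\qquad \|A_\lambda-A_0\|\le\|u_1\|\,\mu(C\|w\|)+L\|w\|.$$
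Also $\|A_\lambda\|\le L(\|u_1\|+\|w\|)$, and the exponential is Lipschitz on bounded sets. After enlarging $C$, we get $|k_\lambda-k_0|\le C(\|w\|+\mu(C\|w\|))$. Since $|W|\le\|w\|$, this proves (8).

For the last assertion, let $I$ be the closed $1$-neighborhood of $x^*([0,T])$. If $Le^{L\|u_1\|}\|w\|<1$, then (3) with $v=0$ prevents $y_\lambda$ from reaching the boundary of $I$. ∎

### 6.3 Proof of Proposition 1

Here $\|u_1\|$ and $\|u_2\|$ are $\mathcal O(T^{1/2})$. For small $T$, the $y_\lambda$ therefore exist and stay within $\mathcal O(T^{1/2})$ of $x_0$, and (8) gives $R(u_2)=o(T)$.

Let the data be $\mathcal C^3$, so that $b\in\mathcal C^2$, and put $U(t)=\int_0^tu_1$. Below, all coefficients are evaluated at $x_0$. Equation (1) and $U(T)=W(T)=0$ give
$$y_\lambda=x_0+f_1U+\lambda f_2W+\mathcal O(T),\qquad \int_t^TA_\lambda=-f_1'U-\lambda f_2'W+\mathcal O(T).$$
Hence $k_\lambda-k_0=\lambda(b'f_2-bf_2')W+\mathcal O(T)$. Inserting this into the identity for $R$ in part 3), and using $\int_0^T|Wu_1|=\mathcal O(T)$, we obtain (9).

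If $p_2$ is even, then $W(T-t)=-W(t)$. So $u_1W^2$ is odd about $\frac T2$, and its integral vanishes. ∎
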